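# Nesterov's piecewise linear Chebyshev–Rosenbrock function: all stationary points, and convergence of gradient sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nesterov's piecewise linear Chebyshev–Rosenbrock function on $\mathbf R^n$ was stated by Gürbüzbalaban and Overton to have $2^{n-1}$ Clarke stationary points. We show that the correct number is $(3^{n-1}+1)/2$, which is larger for $n\ge3$, and we list the points. We also find the sharp lower bound for the norms of Mordukhovich subgradients away from the minimizer. We then settle, for gradient sampling, the question of whether the nonminimizing stationary points attract the iterates. Run in exact arithmetic with a fixed sample size $m\ge n+1$, a shrinking sampling radius, Armijo backtracking and no stopping test, the method converges R-linearly to the global minimizer, with probability one, from almost every starting point.

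*Keywords:* Nonsmooth optimization, Clarke stationarity, gradient sampling

## 1. Introduction

Among the test problems proposed by Nesterov in 2008 (see [1]) is the piecewise linear function
$$f(x)=\frac14|x_1-1|+\sum_{i=1}^{n-1}\bigl|x_{i+1}-2|x_i|+1\bigr|,\qquad x\in\mathbf R^n,\quad n\ge2. \tag{1}$$
Its minimizer $x^*=[1,\dots,1]^T$ lies on the polygonal curve
$$S=\{x:\ x_{i+1}=2|x_i|-1,\ i=1,\dots,n-1\}.$$
Gürbüzbalaban and Overton [1] proved that the $2^{n-1}-1$ corners of $S$ are Clarke stationary, although each admits a direction of linear descent. Their main theorem [1, Theorem 3] states that these corners and $x^*$ are the only Clarke stationary points, and that $x^*$ alone is Mordukhovich stationary.

The first of these statements fails for $n\ge3$. For example, when $n=3$, the gradients of $f$ near $[0,0,-1]^T\notin S$ are the eight vertices of the box
$$[-\tfrac94,\tfrac74]\times[-1,3]\times[-1,1],$$
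which contains the origin. The proof in [1] treats $f$ as smooth off $S$, but some of the absolute values in (1) may still vanish there.

In the experiments of [1], the BFGS method, a bundle method and gradient sampling all stopped near nonminimizing corners of $S$. It was left open whether any of these methods is attracted to such points in exact arithmetic. The general theory of gradient sampling [2–4] guarantees only Clarke stationarity of cluster points, and the local analysis in [5] concerns maxima of smooth functions.

More is known about the stochastic subgradient method. Generic convergence to local minimizers holds for definable functions that are weakly convex or subdifferentially regular [6,7], which $f$ is not. Without regularity, that method can converge to a point that is not Mordukhovich stationary when the noise is bounded [8,9], while Gaussian noise prevents convergence to any prescribed point of this kind [9]. These results do not apply to gradient sampling. It adds no noise to its iterates, and on $f$ it has only finitely many search directions.

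In Section 2 we determine all $(3^{n-1}+1)/2$ Clarke stationary points of $f$, and we prove a sharp quantitative form of the statement on Mordukhovich stationarity. In Section 3 we show that gradient sampling, with a fixed sample size and a shrinking radius, converges almost surely to $x^*$ from almost every starting point. This holds in every dimension and for all line search parameters in $(0,1)$.

## 2. Main results

We write $|\cdot|$ for the Euclidean norm and $B(x,\rho)$ for the closed ball. We first recall two standard notions [10,11].

**Definition 1.** Let $h$ be locally Lipschitz on $\mathbf R^n$. The *Clarke subdifferential* $\partial^Ch(x)$ is the convex hull of the limits of $\nabla h(y)$ as $y\to x$, where any given null set of points $y$ may be ignored. A vector $g$ is a *regular subgradient* at $y$ if $h(y+w)\ge h(y)+\langle g,w\rangle+o(|w|)$. The *Mordukhovich subdifferential* $\partial^Mh(x)$ consists of the limits of regular subgradients at points $y\to x$. A point is *stationary* in either sense if the corresponding subdifferential contains $0$.

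Put $r_0(x)=x_1-1$ and $r_i(x)=x_{i+1}-2|x_i|+1$ for $1\le i<n$. We call the functions $r_0,\dots,r_{n-1}$ and $x_1,\dots,x_{n-1}$ the *kinks*. A *cell* is a nonempty set obtained by prescribing a nonzero sign for each kink. Cells are open convex polyhedra, and on each of them $f$ is affine with gradient
$$g_i=\lambda_{i-1}-2s_i\lambda_i,\qquad i=1,\dots,n. \tag{2}$$
Here $\lambda_0=\frac14\operatorname{sign}r_0$, while $\lambda_i=\operatorname{sign}r_i$ and $s_i=\operatorname{sign}x_i$ for $1\le i<n$. By convention $\lambda_n=0$ and $s_n=1$. Any vector of the form (2) satisfies
$$\langle g,w\rangle=\lambda_0w_1+\sum_{i=1}^{n-1}\lambda_i(w_{i+1}-2s_iw_i). \tag{3}$$

Let $\operatorname{Sgn}t=\{\operatorname{sign}t\}$ for $t\ne0$, and $\operatorname{Sgn}0=[-1,1]$. The first lemma rests on the independence of the vanishing kinks, an instance of the kink qualification of Griewank and Walther [12].

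**Lemma 1.** *The set $\partial^Cf(x)$ consists of the vectors*
$$g_i=\lambda_{i-1}-2\kappa_i\quad(i<n),\qquad g_n=\lambda_{n-1}, \tag{4}$$
*where $\lambda_0\in\frac14\operatorname{Sgn}r_0(x)$ and, for $1\le i<n$,*
$$\lambda_i\in\operatorname{Sgn}r_i(x),\qquad \kappa_i=\lambda_i\operatorname{sign}x_i\ \text{ if }x_i\ne0,\qquad \kappa_i\in[-1,1]\ \text{ if }x_i=0 .$$

**Proof.** Divide $\{1,\dots,n\}$ into blocks by joining $i$ to $i+1$ whenever $r_i(x)=0$. Call $i$ an anchor if $i<n$ and $x_i=0$, or if $i=1$ and $x_1=1$. The entries that follow an anchor in its block are $\pm1$, so each block has at most one anchor.

In each block, prescribe a small perturbation of the anchor entry, or of the first entry if there is no anchor. Prescribe also small values of the $r_i$ that link the block. We can solve forwards for the later entries. We can solve backwards for the earlier ones because they are nonzero at $x$. Hence every sign pattern of the kinks vanishing at $x$ occurs arbitrarily near $x$.

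By (2), the set of gradient limits is therefore a Minkowski sum, with one summand for $\lambda_0$ and one for each pair $(\lambda_i,s_i\lambda_i)$. Taking the convex hull of each summand gives (4). □

**Theorem 1.** *The function $f$ has exactly $(3^{n-1}+1)/2$ Clarke stationary points. They are $x^*$ and the points that satisfy, for some $j\in\{1,\dots,n-1\}$,*
$$x_j=0,\qquad x_{j+1}=-1,\qquad x_i=1\ \ (i>j+1),\qquad x_i\in\Bigl\{0,\ \pm\frac{x_{i+1}+1}{2}\Bigr\}\ \ (i<j). \tag{5}$$
*Exactly $2^{n-1}$ of the Clarke stationary points lie on $S$.*

**Proof.** By Lemma 1, $x$ is Clarke stationary if and only if the multipliers can be chosen with
$$\kappa_i=\lambda_{i-1}/2\quad(1\le i<n),\qquad \lambda_{n-1}=0 .$$
If $x_i=0$, the $i$th equation can always be met and does not restrict $\lambda_i$. If $x_i\neq0$, it reads $\lambda_i=\frac12\lambda_{i-1}\operatorname{sign}x_i$. This value has modulus at most $\frac12$, so it is allowed exactly when $r_i(x)=0$.

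Suppose that none of $x_1,\dots,x_{n-1}$ vanishes. Then stationarity means that $x\in S$ and that $\lambda_0=0$ is allowed, that is, $x=x^*$.

Otherwise, let $j$ be the largest index below $n$ with $x_j=0$. The equation $\lambda_{n-1}=0$ is then equivalent to $\lambda_j=0$, which is allowed exactly when $r_j(x)=0$. So $x$ is stationary if and only if $r_i(x)=0$ for all $i\ge j$ and, for each $1\le i<j$, either $x_i=0$ or $r_i(x)=0$. This is (5).

Backward induction in (5) gives $x_i\in(-1,1)$ for $i\le j$. The three choices for each $i<j$ are therefore distinct, and the number of stationary points is $1+\sum_{j=1}^{n-1}3^{j-1}=(3^{n-1}+1)/2$. The choice $x_i=0$ with $i<j$ gives $r_i(x)=x_{i+1}+1>0$. Hence the number on $S$ is $1+\sum_{j=1}^{n-1}2^{j-1}=2^{n-1}$. □

The next lemma will identify shortest vectors in several convex hulls of gradients.

**Lemma 2.** *Let $1\le a\le b\le n$, let $s_a,\dots,s_b\in\{-1,1\}$, and let $\lambda_{a-1},\lambda_b\in[-1,1]$. There are $\lambda_a,\dots,\lambda_{b-1}\in[-1,1]$ for which the numbers $g_a,\dots,g_b$ in (2) satisfy $g_{i+1}=2s_ig_i$ for $a\le i<b$.*

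**Proof.** The equations are $\lambda_i=\frac25(s_i\lambda_{i-1}+s_{i+1}\lambda_{i+1})$. Their right-hand sides define a contraction of $[-1,1]^{b-a}$ into itself in the maximum norm. □

The proof of the Mordukhovich statement in [1] also uses smoothness off $S$. The statement itself is true, in the following sharp form.

**Theorem 2.** *Every $x\ne x^*$ admits a direction of linear descent, and*
$$\operatorname{dist}\bigl(0,\partial^Mf(x)\bigr)\ \ge\ c_n:=\frac14\sqrt{\frac{3}{4^n-1}} .$$
*Equality holds at every point of $S\setminus\{x^*\}$.*

**Proof.** Given $y\neq x^*$, choose $i\ge0$ with $r_i(y)\ne0$. Set $d_l=0$ for $l\le i$ and $d_{i+1}=-\operatorname{sign}r_i(y)$. For $l>i$, set $d_{l+1}=2d_l\operatorname{sign}y_l$ if $y_l\ne0$, and $d_{l+1}=2|d_l|$ if $y_l=0$.

For small $t>0$, the move to $y+td$ reduces $|r_i|$ by $t$ and changes no other $r_l$. Thus $f'(y;d)\le-\frac14$, while $|d|^2\le(4^n-1)/3$. Every regular subgradient at $y$ therefore has norm at least $c_n$, and the inequality follows by taking limits.

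Now let $x\in S\setminus\{x^*\}$ have $x_1,\dots,x_{n-1}$ nonzero. Then $f$ is convex near $x$, so all Clarke subgradients at $x$ are regular. Put $v_1=1$ and $v_{i+1}=2s_iv_i$. By Lemmas 1 and 2, some subgradient $g$ is a multiple of $v$. By (3), $|\langle g,v\rangle|=\frac14$, so $|g|=c_n$. Such points are dense in $S$, and equality at the remaining points follows by taking limits. □

## 3. Gradient sampling

Fix an integer $m\ge n+1$, numbers $\beta,\gamma,\mu,\theta\in(0,1)$, and $\epsilon_0,\nu_0>0$. Iteration $k$ of the method [2–4], with the stopping test removed, is as follows.

1. Draw $\omega^k=(\omega^{k,1},\dots,\omega^{k,m})$ independently and uniformly from the unit ball. Let $g^k$ be the shortest vector in the convex hull of $\nabla f(x^k)$ and the vectors $\nabla f(x^k+\epsilon_k\omega^{k,l})$.
2. If $|g^k|\le\nu_k$, take a *null step*: $x^{k+1}=x^k$, $\epsilon_{k+1}=\mu\epsilon_k$, $\nu_{k+1}=\theta\nu_k$ and $t_k=0$.
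3. Otherwise keep $\epsilon_k$ and $\nu_k$, and set $d^k=-g^k/|g^k|$ and $x^{k+1}=x^k+t_kd^k$. Here $t_k$ is the largest trial length $t$ with
$$f(x^k+td^k)<f(x^k)-\beta t|g^k|. \tag{6}$$

The trial lengths are $\gamma^l$, $l\ge0$, in the version of [2], and $|g^k|\gamma^l$ in the version of [4]. Our arguments apply to both.

For a set $P$ of cells, let $g_P$ be the shortest vector in the convex hull of their gradients. Let $\nu_*$ be the least nonzero value of $|g_P|$, and let $L$ be a Lipschitz constant of $f$. The trial steps along the finitely many directions $-g_P$ generate a countable additive group $\Lambda$.

Call $x$ *generic* if $x+\Lambda$ avoids the hyperplanes $x_1=1$, $x_i=0$ and $x_{i+1}\pm2x_i+1=0$. Almost every point is generic. From a generic start, almost surely all iterates are generic and all sample points lie in cells. The published safeguard for nondifferentiable iterates is then never invoked. All runs below start at generic points.

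Given a Clarke stationary point $\bar x$, put $\phi(u)=f'(\bar x;u)$. Choose $R>0$ so that the cells meeting $B(\bar x,R)$ coincide in this ball with cones with vertex $\bar x$. Then $f(\bar x+u)=f(\bar x)+\phi(u)$ for $|u|\le R$. These cones, translated to the origin, are the cells of $\phi$, and we call $u$ generic if $\bar x+u$ is.

A *model run* $(u^k,\epsilon_k)$ is a run of the method on $\phi$, with radii at most $\epsilon_0$ and with two changes: a null step occurs exactly when $g^k=0$, and trial lengths above $R/2$ are discarded. Let $\underline t>0$ be the minimum, over nonzero $g_P$, of the largest remaining trial length. We write $T$ for the event that a model run has $u^k\to0$ and $\epsilon_k\to0$.

We will repeatedly use the martingale law of large numbers [13]: if $(\mathcal F_k)$ is a filtration and $E_k\in\mathcal F_{k+1}$, then
$$\frac1k\sum_{i<k}\bigl(\mathbf 1_{E_i}-\mathbb P(E_i\mid\mathcal F_i)\bigr)\to0\quad\text{almost surely}. \tag{7}$$

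Lemmas 3 and 4 are piecewise linear versions of standard arguments from [2,3].

**Lemma 3.** *There is $p>0$ with the following properties. Consider an iteration on $f$, or of a model run, at a point $x$ with radius $\epsilon\le\epsilon_0$.*

*(i) If $P$ contains the cell of $x$, and the closure of each cell in $P$ meets $B(x,\epsilon/2)$, then the computed vector equals $g_P$ with probability at least $p$.*

*(ii) If $P$ consists of all cells whose closures meet $B(x,\rho)$, and $g_P\ne0$, then every trial length $t\le\rho$ along $-g_P$ passes the test (6).*

**Proof.** For each cell $K$, the volume of $K\cap B(y,\rho)$ is at least a constant times $\rho^n$, uniformly in $y\in\overline K$ and $\rho\le\epsilon_0$. Indeed, writing $\overline K$ as a polytope plus its recession cone reduces this to bounded $y$, and we may then contract a fixed ball in $K$ towards $y$. In (i), a sample therefore falls in any prescribed cell of $P$ with probability bounded below. By Carathéodory's theorem, $g_P$ is a convex combination of the gradients of at most $n+1\le m$ cells of $P$. If the samples occupy exactly these cells, the computed vector is $g_P$.

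For (ii), each gradient $g$ of a cell in $P$ satisfies $\langle g,g_P\rangle\ge|g_P|^2$. The function thus decreases at rate at least $|g_P|$ along the search ray, up to distance $\rho$. □

**Lemma 4.** *Almost surely, a run on $f$ converges to a Clarke stationary point, and $\epsilon_k,\nu_k\to0$.*

**Proof.** By (6), $\sum t_k\le f(x^0)/(\beta\nu_*)$, so the iterates converge. Apply Lemma 3 with $\rho=\epsilon_k/2$. With conditional probability at least $p$, iteration $k$ is null or decreases $f$ by at least a positive amount depending only on $\epsilon_k$. Since $f\ge0$, almost surely there are infinitely many null steps.

At all late null steps $\nu_k<\nu_*$, so $g^k=0$. At these steps all gradients used come from cells whose closures contain the limit. The limit is therefore Clarke stationary. □

We turn to model runs. There is $\alpha>0$ such that, for every $u\ne0$, the set $P$ of cells whose closures meet $B(u,\alpha|u|)$ has $g_P\neq0$. Otherwise, homogeneity and compactness would give a ray of Clarke stationary points of $\phi$, contrary to Theorem 1.

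Put $C_1=1/(\beta\nu_*)$ and $C_2=L/(\alpha\mu)$. Fix $\epsilon_*\in(0,\underline t]$ with $L\epsilon_*<(1-\beta)\nu_*\underline t$.

**Definition 2.** A state $(u,\epsilon)$ is *confined* if
$$\epsilon\le\epsilon_*,\qquad |u|\le C_1\phi(u),\qquad \phi(u)\le C_2\epsilon .$$
It is *central* if, in addition, $C_1\phi(u)\le\epsilon/2$.

At a central state $B(u,\epsilon/2)$ contains the origin, so Lemma 3(i) applies to every $P$ containing the cell of $u$. A non-null step from a central state leads to a state that is central or unconfined.

**Lemma 5.** *On $T$, all late states are confined. There is $N_0$ such that, from any confined state and with probability at least $p^{N_0}$, the next $N_0$ iterations include a null step at a central state or reach an unconfined state. Consequently there is $c>0$, independent of the initial state, such that almost surely on $T$*
$$|u^k|\le C_1C_2\epsilon_k\le C_1C_2e^{-ck}\quad\text{for all large }k. \tag{8}$$

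**Proof.** On $T$ we have $|u^k|\le\sum_{i\ge k}t_i\le C_1\phi(u^k)$. A null step requires $\epsilon_k>\alpha|u^k|$, so it leaves $\phi(u^{k+1})\le C_2\epsilon_{k+1}$. Non-null steps preserve this inequality. This proves the first assertion.

A confined state that is not central has $|u|>\epsilon/(2LC_1)$. Apply Lemma 3 with $\rho=\epsilon\min\{\frac12,\alpha/(2LC_1)\}$. Here $g_P\neq0$ because $\rho\le\alpha|u|$. With probability at least $p$, the step decreases $\phi$ by at least $\beta\nu_*\gamma\rho$, a fixed multiple of $\epsilon$. A bounded number of such steps leads to a central or unconfined state. At a central state, taking $P$ to be all cells shows that a null step has probability at least $p$. This proves the second assertion.

Finally, apply (7) to consecutive blocks of $N_0$ iterations. Almost surely on $T$, the null steps have lower density at least $p^{N_0}/N_0$, which gives (8). □

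For Lemmas 6–9, let $\bar x\ne x^*$ and let $j$ be as in (5). All cells of $\phi$ then have $\lambda_0=-\frac14$. Call a cell an *exit* if it belongs to a set $P$ with $g_P\ne0$ and $\phi(-g_P)=-|g_P|^2$.

When $\bar x\in S$, the signs $s_i$ with $i\ne j$ are the same in all cells, and $\phi=\psi+|r|$, where
$$\psi(u)=-\frac{u_1}{4}+\sum_{i\ne j}|u_{i+1}-2s_iu_i|,\qquad r(u)=u_{j+1}-2|u_j| .$$
In this case define $z$ by $z_i=0$ for $i\le j$, $z_{j+1}=1$, and $z_{i+1}=2s_iz_i$ for $i>j$. Translation along $z$ changes no kink of $\phi$ except $r$:
$$\psi(u+\xi z)=\psi(u),\qquad r(u+\xi z)=r(u)+\xi. \tag{9}$$

**Lemma 6.** *If $\bar x\notin S$, every cell is an exit. If $\bar x\in S$, every cell on which $r<0$ is an exit, and the set $P_+$ of cells on which $r>0$ has $g_{P_+}=z/|z|^2$.*

**Proof.** We use the following form of the projection criterion. Suppose that $\langle g,w\rangle\le\zeta<0$ for all gradients $g$ from $P$, and that their convex hull contains $\zeta w/|w|^2$. Then $g_P=\zeta w/|w|^2$. If also $\phi(w)=\zeta$, all cells in $P$ are exits.

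Suppose $\bar x\notin S$, and let $q<j$ be the first index with $\bar x_q=0$. Then $\lambda_q=1$ in every cell. For $\sigma=\pm1$, let $P$ consist of the cells with $s_q=\sigma$. Define $w$ by $w_q=\sigma$, $w_{i+1}=2s_iw_i$ for $i<q$, and $w_i=0$ for $i>q$. By (3), all gradients from $P$ satisfy
$$\langle g,w\rangle=\zeta:=-w_1/4-2<0 .$$
Since $w$ lies in the closure of a cell of $P$, we have $\phi(w)=\zeta$.

By the proof of Lemma 1, the convex hull of these gradients is given by (4) with $\kappa_q=\sigma$. For $i>q$, take $\lambda_i,\kappa_i$ from a representation of $0\in\partial^Cf(\bar x)$. This makes the components beyond $q$ vanish. Lemma 2 with $a=1$ and $b=q$ then produces a multiple of $w$ in the hull, necessarily $\zeta w/|w|^2$. The two choices of $\sigma$ cover all cells.

Suppose next that $\bar x\in S$. Define $v_1=1$, $v_{i+1}=2s_iv_i$ for $i\ne j$, and $v_{j+1}=2|v_j|$. Let $\sigma=\operatorname{sign}v_j$. Then $\phi(v)=-\frac14$, and (3) gives
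$$\langle g,v\rangle=-\tfrac14+2|v_j|\lambda_j(1-\sigma s_j).$$
This is at most $-\frac14$ on the set $P$ of cells with $s_j=\sigma$ or $\lambda_j=-1$. By Lemma 2 with $a=1$ and $b=n$, the hull of the gradients with $s_j=\sigma$ contains a multiple of $v$, necessarily $-v/(4|v|^2)$. All cells in $P$ are therefore exits.

On $P_+$ we have $\langle g,z\rangle=\lambda_j=1$, and the hull is given by (4) with $\lambda_j=1$. Take $\lambda_0,\dots,\lambda_{j-1}$ and $\kappa_1,\dots,\kappa_j$ from a representation of $0$, so that the first $j$ components vanish. Lemma 2 with $a=j+1$ and $b=n$ gives a multiple of $z$ in the hull. The criterion applies with $w=-z$ and $\zeta=-1$. □

An *admissible step* from $u$ is the step that the model line search takes along $-g_P$, for any $P$ that contains the cell of $u$ and has $g_P\neq0$. This notion does not involve the sampling radius. Every non-null step of a model run is admissible. Let $Q_N$ be the set of generic points from which no sequence of at most $N$ admissible steps, including the empty one, ends in an exit.

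**Lemma 7.** *For every $N$, almost surely on $T$, the indices $k$ with $u^k\notin Q_N$ have density zero. In particular, $\mathbb P(T)=0$ if $\bar x\notin S$.*

**Proof.** Consider a central state with $u$ in an exit, and the corresponding set $P$. With probability at least $p$ the search direction is $d=-g_P/|g_P|$. The largest trial length $t$ then satisfies
$$\phi(u+td)\le-t|g_P|+L|u|<-\beta t|g_P|,$$
by the choice of $\epsilon_*$. As $\phi(u)\ge0$, this step is accepted. It makes $\phi$ negative, so the new state is unconfined.

It follows that a central state with $u\notin Q_N$ leads to an unconfined state with probability at least $p^{N+1}$. By Lévy's zero–one law, infinitely many visits to such central states almost surely entail infinitely many unconfined states. Hence, almost surely on $T$ and for every $N$, all late central states have $u^k\in Q_N$.

Now divide the iterations into blocks of length $MN_0$. By Lemma 5 and (7), almost surely on $T$ the blocks without a central state have upper density at most $(1-p^{N_0})^M$. If a late block contains a central state, that iterate lies in $Q_{N+2MN_0}$, so every iterate in the next block lies in $Q_N$. Letting $M\to\infty$ proves the first assertion. If $\bar x\notin S$, then $Q_0$ is empty by Lemma 6. □

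The corners of $S$ need a further argument. A step along $-z$ reduces $r$, but the line search may stop short of $r=0$ many times in succession. We first show that the values of $r$ for which this happens leave gaps at every scale.

Let $\bar x\in S$. The trial steps along $-z$ reduce $r$ by the amounts $\bar\tau\gamma^l$, $l\ge0$, for some $\bar\tau>0$. We call these *trial values*. Given $\eta>0$, call an interval $J$ of length $|J|>0$ *wide* if $J\subset(0,\bar\tau)$ and $|J|\ge\eta\inf J$.

**Lemma 8.** *Put $c_0=(1-\beta)\gamma/8$. For every $\eta>0$ there is $N$ such that each wide interval $J$ contains an interval $G(J)$ of length $c_0|J|$ with $u\notin Q_N$ whenever $r(u)\in G(J)$.*

**Proof.** By Lemma 6, the step along $-z$ is admissible when $r>0$. By (9), a trial value $\tau$ passes the test exactly when $|r-\tau|<r-\beta\tau$, that is, when $r>(1+\beta)\tau/2$.

Let $\ell=|J|$ and let $\rho_0\ge\ell/2$ be the midpoint of $J$. While $\rho_{i-1}>\ell/4$, let $\tau_i$ be the largest trial value not exceeding $\rho_{i-1}$, and put $\rho_i=\rho_{i-1}-\tau_i$. We have $\tau_i>\gamma\rho_{i-1}$ and $\rho_0\le(\eta^{-1}+\frac12)\ell$. The construction therefore stops after $M\le N$ steps, with $N$ depending only on $\eta$ and $\gamma$.

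Put $\Sigma=\tau_1+\dots+\tau_M\in[\rho_0-\ell/4,\rho_0]$, and let
$$G(J)=(\Sigma-c_0\ell,\ \Sigma)\subset J .$$
Since $\tau_M>\gamma\ell/4$, a point of $G(J)$ has the form $\Sigma-h$ with $0<h<(1-\beta)\tau_M/2$.

Starting from this value of $r$, take successive steps along $-z$. If the first $i-1$ steps use $\tau_1,\dots,\tau_{i-1}$, the current value $\tau_i+\dots+\tau_M-h$ lies strictly between $(1+\beta)\tau_i/2$ and $\rho_{i-1}$. So $\tau_i$ passes the test, and any larger trial value makes $r$ negative. Either $r$ becomes negative through such a larger value, or it equals $-h$ after $M$ steps. In both cases an exit is reached. □

To show that the iterates cannot keep avoiding these gaps, we follow a whole segment of starting points. Comparing the cutting of an interval with its growth relative to the current scale is an idea familiar from piecewise expanding maps [14].

**Lemma 9.** *Let $\bar x\in S\setminus\{x^*\}$ and fix the initial radius. Then $\mathbb P(T)=0$ for almost every $u^0$.*

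**Proof.** Fix a generic $y$ and an interval $I$ with $0<|I|\le\bar\tau/2$. Let $u^0=y+\xi z$, with $\xi$ uniform on $I$ and independent of the samples. We ignore the countably many $\xi$ for which $u^0$ is not generic. By Fubini's theorem, it suffices to prove $\mathbb P(T)=0$ for this random start. Fix $\eta>0$. All constants denoted by $C$, $C_3$, $C_4$ below are independent of $\eta$ and $k$.

*Step 1: intervals with a common history.* We construct a filtration $(\mathcal F_k)$ and nested intervals $A_k\ni\xi$ with two properties. First, $A_k$, $u^k-\xi z$ and $\epsilon_k$ are $\mathcal F_k$-measurable. Second, given $\mathcal F_k$, the variable $\xi$ is uniform on $A_k$. By (9), the corresponding values of $r(u^k)$ form a translate $J_k$ of $A_k$.

Let $\mathcal F_0$ be generated by the sign of $r(u^0)$, and let $A_0$ be the part of $I$ giving that sign. Obtain $\mathcal F_{k+1}$ from $\mathcal F_k$ by revealing $\omega^k$ and the following *record*:

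- the signs of $r$ at the $m$ sample points;
- the step length $t_k$ and the sign of $r(u^{k+1})$;
- if $J_k$ is wide, whether $r(u^k)$ lies to the left of, in, or to the right of $G(J_k)$.

Let $A_{k+1}$ be the set of values in $A_k$ that give the same record with the same $\omega^k$. Each $J_k$ then lies on one side of zero. The record determines the step and has countably many possible values, so the two properties pass from $k$ to $k+1$. It remains to check that $A_{k+1}$ is an interval.

Fix $\mathcal F_k$ and $\omega^k$, and use $r=r(u^k)\in J_k$ as the parameter. By (9), each sample point changes cell at only one value of $r$, which we call a *sample cut*. Between consecutive sample cuts, $g^k$ is constant. If it is nonzero, the functions
$$F(t)=\psi(u^k+td^k)-\psi(u^k)+\beta t|g^k|,\qquad \Delta(t)=r(u^k+td^k)-r(u^k)$$
do not depend on the parameter. The test (6) reads $F+|r+\Delta|-|r|<0$, that is,
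$$\begin{aligned}
&F+\Delta<0\ \text{ and }\ r>\tfrac12(F-\Delta)&&\text{if }r>0,\\
&F-\Delta<0\ \text{ and }\ r<-\tfrac12(F+\Delta)&&\text{if }r<0.
\end{aligned}\tag{10}$$
So $t_k$ is monotone in $r$ between sample cuts, and $A_{k+1}$ is an interval.

In the parameter $r$, its endpoints are endpoints of $J_k$ or *cut points*. By this we mean the sample cuts, the ends of $G(J_k)$, and the values at trial lengths of the functions
$$-\Delta,\qquad \tfrac12(F-\Delta),\qquad -\tfrac12(F+\Delta) \tag{11}$$
belonging to the at most $m+1$ subintervals.

*Step 2: the effect of one iteration.* Put
$$D_k=\xi-\inf A_k=r(u^k)-\inf J_k,\qquad X_k=\log(D_k/D_{k+1})\ge0 .$$
We claim that
$$\mathbb E X_k^2\le C_3. \tag{12}$$

Each function $h$ in (11) is continuous and piecewise linear in $t\ge0$, with $h(0)=0$. It has at most $n$ pieces, and its slopes belong to a fixed finite set. Hence $|h(t)|\ge\rho$ requires $t\ge\rho/C$, and two distinct trial lengths of this size differ by at least $(1-\gamma)\rho/C$. On each piece, the corresponding values of $h$ are all equal or are separated by a fixed multiple of $\rho$. So the number of cut points in any range $\rho\le|r|\le2\rho$ is bounded by a constant.

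Let $\ell=|J_k|$ and $0<a<1$. Remove from $J_k$ the part of length $a\ell$ nearest to zero. On the rest, $|r|$ varies by a factor of at most $1/a$, so the rest contains at most $C(1+\log(1/a))$ cut points. If $D_{k+1}\le a\ell$, then $r(u^k)$ is within $a\ell$ of one of these cut points, of the removed part, or of an endpoint of $J_k$. Since $D_k\le\ell$ and $r(u^k)$ is conditionally uniform on $J_k$,
$$\mathbb P\bigl(X_k\ge\log(1/a)\bigr)\le Ca\bigl(1+\log(1/a)\bigr).$$
This proves (12).

*Step 3: the left endpoint seldom moves.* We claim that, almost surely on $T$,
$$\limsup_{k\to\infty}\frac1k\#\{i<k:\ X_i>0\}\le C_4\eta. \tag{13}$$
We set aside three classes of indices.

(a) The indices with $r(u^k)<0$ have density zero, by Lemmas 6 and 7.

(b) The indices with $J_k$ wide have density zero. Indeed, let $E_k\in\mathcal F_{k+1}$ be the event that $J_k$ is wide and $r(u^k)\in G(J_k)$. These events occur with density zero, by Lemmas 7 and 8. But $\mathbb P(E_k\mid\mathcal F_k)=c_0$ whenever $J_k$ is wide, so (7) gives the assertion.

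(c) Suppose that $k$ is large and $r(u^k)>0$. Then $J_k\subset(0,\bar\tau)$, because $r(u^k)\to0$ and $|J_k|\le\bar\tau/2$. If $J_k$ is not wide, (8) gives
$$|J_k|\le\eta\, r(u^k)\le3\eta C_1C_2\epsilon_k .$$
Once the other coordinates of $\omega^{k,l}$ are fixed, its sample cut lies in $J_k$ only if $\omega^{k,l}_{j+1}$ lies in an interval of length $|J_k|/\epsilon_k$. On the $\mathcal F_k$-measurable event $|J_k|\le3\eta C_1C_2\epsilon_k$, the conditional probability of a sample cut in $J_k$ is therefore at most $C_4\eta$. By (7), the indices outside (a) and (b) that have such a cut have upper density at most $C_4\eta$.

Now let $k$ be large, with neither $k$ nor $k+1$ in class (a) or (b), and with no sample cut in $J_k$. We show that $X_k=0$. For a null step, $A_{k+1}=A_k$.

For a non-null step, (10) at $t_k$ gives $F+\Delta<0$, and hence $\frac12(F-\Delta)<-\Delta$. Consider any $r'\in J_k$ with $-\Delta(t_k)<r'<r(u^k)$. By (10), it passes the test at $t_k$ and fails at every larger trial length. Its next value of $r$ is positive, so it has the same record as $r(u^k)$. If $-\Delta(t_k)>\inf J_k$, it follows that $\inf J_{k+1}=0$. Then $J_{k+1}$ would be wide, which was excluded. So $-\Delta(t_k)\le\inf J_k$, and the left endpoint of $A_k$ is retained. This proves (13).

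*Step 4: conclusion.* Almost surely on $T$, for every large $k$, (a) provides $i\in[k/2,k]$ with $r(u^i)>0$. By (8),
$$D_k\le D_i\le r(u^i)\le3C_1C_2e^{-ck/2}.$$
Thus $\liminf\frac1k\sum_{i<k}X_i\ge c/2$. By (13) and the Cauchy–Schwarz inequality,
$$\liminf_{k\to\infty}\frac1k\sum_{i<k}X_i^2\ \ge\ \frac{c^2}{4C_4\eta}\qquad\text{almost surely on }T .$$
Fatou's lemma and (12) now give $\mathbb P(T)\le4C_3C_4\eta/c^2$. The event $T$ does not depend on $\eta$, so $\mathbb P(T)=0$. □

We can now answer the question of [1] for gradient sampling.

**Theorem 3.** *Let $n\ge2$, $m\ge n+1$, $\beta,\gamma,\mu,\theta\in(0,1)$ and $\epsilon_0,\nu_0>0$. Apply either version of the gradient sampling method above to $f$. There is $c>0$ such that, for Lebesgue almost every $x^0\in\mathbf R^n$, with probability one,*
$$|x^k-x^*|=O(e^{-ck}).$$
*The implied constant may depend on the run. In particular, for these starting points, convergence to a nonminimizing Clarke stationary point has probability zero.*

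**Proof.** For each of the finitely many stationary points $\bar x\neq x^*$, and each radius $\epsilon_0\mu^l$, Lemmas 7 and 9 give a null set of initial points outside which $\mathbb P(T)=0$. Since $\Lambda$ is countable, almost every $x^0$ is generic and has the property that each set $x^0-\bar x+\Lambda$ avoids the corresponding null sets. Fix such an $x^0$.

By Lemma 4, almost surely $x^k$ converges to a Clarke stationary point $\bar x$. From some index $k_0$ on,
$$|x^k-\bar x|\le R/2,\qquad \epsilon_k\le R/2,\qquad t_k\le R/2,\qquad \nu_k<\nu_* .$$
From then on, $(x^k-\bar x,\epsilon_k)$ coincides with the model run started at $(x^{k_0}-\bar x,\epsilon_{k_0})$ and driven by the same samples. In particular, $T$ occurs for that model run.

For fixed $k_0$ and $\bar x\ne x^*$ this has probability zero, because $x^{k_0}\in x^0+\Lambda$ and the remaining samples are independent of the past. A countable union shows that $\bar x=x^*$ almost surely. Applying (8) in the same way to the model runs at $x^*$ gives the rate. □

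Theorem 3 is compatible with the computations in [1]. Let $\bar x$ be any Clarke stationary point, let $0<\hat\epsilon<\epsilon_0$, and take a generic $x^0$ within $\mu\hat\epsilon/2$ of $\bar x$. By Lemma 3(i), with positive probability every computed vector is zero, up to and including the first iteration with $\epsilon_k\le\hat\epsilon$. A run with stopping tolerance $\hat\epsilon$ then ends next to $\bar x$.

## 4. Conclusion

Nesterov's piecewise linear function has $(3^{n-1}+1)/2$ Clarke stationary points, and for large $n$ most of them lie off the curve $S$. Gradient sampling with a positive tolerance can stop near any of them. Without a stopping test, and in exact arithmetic, it almost surely converges to the only Mordukhovich stationary point from almost every start.

Our proof gives no bound on the time spent near the other stationary points. It also does not cover the BFGS and bundle methods, so it leaves the question of [1] open for them.
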